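# A Short Proof of Linear Convergence of ADMM to Its Limit Sequence on Infeasible Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex quadratic program (QP) with full-rank equality constraints, simple bounds, and a Hessian that is positive definite on the null space of the equalities. Raghunathan and Di Cairano described how the alternating direction method of multipliers (ADMM) behaves when such a QP is infeasible. The primal iterates tend to a closest pair of points of the two constraint sets, the multipliers drift in the range space of the equalities, and after finitely many steps the approach to this limit sequence is Q-linear in the Douglas–Rachford variable. We give a short, complete proof. The equality case of one elementary inequality yields the limit sequence, convergence to it, and the rate. No duality theorem, constraint qualification, error bound or convergence theorem for averaged operators is used. The proof gives no explicit value for the contraction factor.

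## I. INTRODUCTION

The subject of this paper is the QP

$$
\min_y\ \tfrac12 y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y. \tag{1}
$$

Here $Q\succeq0$ is symmetric, $A\in\mathbb R^{m\times n}$ with $m<n$, and $\mathcal Y=[y^{\min},y^{\max}]\subseteq\mathbb R^n$ is a box whose bounds may be infinite.

Raghunathan and Di Cairano [1] studied ADMM on infeasible instances of (1). Their main result identifies a limit sequence (Theorem 1 there) and asserts Q-linear convergence to it (Theorem 2). The argument uses strong duality, an angle estimate, and several lemmas whose proofs are omitted. Their expanded treatment [2] derives rates from active sets and Friedrichs angles, under a linear independence constraint qualification.

Later work gives infeasibility certificates [3] and convergence of the primal iterates [4] for wider classes of problems. Closest to our argument is the study of the primal-dual hybrid gradient method on infeasible linear programs by Applegate et al. [5]. They subtract the drift, reduce to a feasible problem, and obtain a linear rate under nondegeneracy. Jiang, Moursi and Vavasis [6] prove convergence of the drift-corrected iterates of that method for QPs. For piecewise affine averaged maps that have a fixed point, van Treek et al. [7] derive a Q-linear rate from Hoffman's error bound.

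The shortest complete proof that we know how to assemble from this literature adapts the reduction in [5], applies the Krasnosel'skiĭ–Mann theorem, and then invokes [7]. We keep the reduction and simplify the rest in two ways.

- A point that the iteration moves least already supplies the closest pair and its multipliers. No separate existence argument is needed for them.
- One short lemma replaces the Krasnosel'skiĭ–Mann theorem, Hoffman's bound, and the passage from an error bound to a rate. An orbit that slowed down near its limit would be trapped by a different fixed point.

Beyond linear algebra, first-order optimality and compactness, we use only the fact that an affine image of a polyhedron is a polyhedron, and hence closed [8, Theorem 19.3].

Several ingredients have precedents, although we prove what we need. Invariant half-lines of nonexpansive piecewise affine maps are due to Kohlberg [9]. Their construction from a minimal displacement appears in [5], [6]. The cluster point argument in Lemma 4 is the standard one for paracontractions [10]. Local homogeneity is used to obtain geometric rates in [11] and, for piecewise affine maps, by Lins [12], whose conclusion is R-linear.

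Section II collects background and Section III states the algorithm and the basic inequality. Section IV constructs the limit sequence and Section V proves convergence. Theorem 1 of [1] is contained in our Theorem 1 and Corollary 1, and Theorem 2 of [1] in our Theorem 2. Section VI treats termination and gives examples that fix how the statements in [1] must be read. Section VII concludes.

*Notation:* Norms are Euclidean, and $(x,y)$ is the stacked vector. As in [1], $\lambda\perp w\in\mathcal Y$ means that $w\in\mathcal Y$ and $\lambda^T(w'-w)\ge0$ for all $w'\in\mathcal Y$. For fixed $w$, such vectors $\lambda$ form a closed convex cone.

## II. BACKGROUND

The hypotheses are those of [1].

**Assumption 1.** $\mathcal Y$ is nonempty.

**Assumption 2.** $A$ has rank $m$.

**Assumption 3.** $z^TQz>0$ whenever $Az=0$ and $z\ne0$.

### A. Range and Null Spaces

Let the columns of $Z$ be an orthonormal basis of the null space of $A$. Then $Z^TQZ\succ0$, and $Z^Tx=0$ exactly when $x\in\operatorname{range}(A^T)$.

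### B. Projection onto the Box

The projection $P$ onto $\mathcal Y$ clips each coordinate to its bounds. It is characterized by

$$
w=Pv\iff (w-v)\perp w\in\mathcal Y. \tag{2}
$$

Given $v,v'$, put $a=Pv-Pv'$ and $h=(v-Pv)-(v'-Pv')$. Adding the inequalities (2) for $v$ and $v'$ gives $a^Th\ge0$. Since $a+h=v-v'$,

$$
\|(a,h)\|\le\|v-v'\|. \tag{3}
$$

### C. Infeasible QP

The limit will be described by a solution $(\bar y,\bar w,\lambda^Q)$ of the following system, in which $\lambda^\circ:=\bar w-\bar y$:

$$
A\bar y=b,\qquad Z^T\lambda^\circ=0,\qquad \lambda^\circ\perp\bar w\in\mathcal Y, \tag{4a}
$$

$$
Z^T(Q\bar y+q-\lambda^Q)=0,\qquad \lambda^Q\perp\bar w\in\mathcal Y. \tag{4b}
$$

Theorem 1 will show that a solution exists. A *closest pair* is a minimizer of $\|w-y\|$ subject to $Ay=b$ and $w\in\mathcal Y$.

**Lemma 1.** Under Assumptions 1–3, let $(\bar y,\bar w,\lambda^Q)$ solve (4).

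(i) The closest pairs are the pairs $(\bar y+z,\bar w+z)$ with $Az=0$ and $\bar w+z\in\mathcal Y$, and each satisfies (4a). In particular, (1) is infeasible if and only if $\lambda^\circ\neq0$.

(ii) All solutions of (4) have the same $\bar y$, $\bar w$ and $Z^T\lambda^Q$.

*Proof.* If $Ay=b$ and $w\in\mathcal Y$, then $(\lambda^\circ)^T(y-\bar y)=0$, so

$$
\|w-y\|^2=\|\lambda^\circ\|^2+\|w-y-\lambda^\circ\|^2+2(\lambda^\circ)^T(w-\bar w).
$$

The last term is nonnegative. Hence the closest pairs are those with $w-y=\lambda^\circ$. They satisfy (4a) because $(\lambda^\circ)^Tz=0$ when $Az=0$. This proves (i).

By (i), any second solution has the form $(\bar y+z,\bar w+z,\lambda')$ with $Az=0$. Then (4b) gives $z^TQz=z^T(\lambda'-\lambda^Q)\le0$. Thus $z=0$ and $Z^T\lambda'=Z^T\lambda^Q$. ∎

In [1], a closest pair $(y^\circ,w^\circ)$ is fixed and our $(\bar y,\bar w)$ is written $(y^\circ+y^Q,w^\circ+y^Q)$ with $Ay^Q=0$. In that notation, (4b) is equation (14) of [1].

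## III. ADMM ALGORITHM

Fix a step size $\beta>0$. From an arbitrary $(w^0,\lambda^0)$, ADMM computes

$$
\begin{aligned}
y^{k+1}&=\arg\min_{Ay=b}\ \tfrac12y^TQy+q^Ty+\tfrac\beta2\|y-w^k-\lambda^k\|^2,\\
w^{k+1}&=P(y^{k+1}-\lambda^k),\\
\lambda^{k+1}&=\lambda^k+w^{k+1}-y^{k+1}.
\end{aligned} \tag{5}
$$

Given the third line, the first two are respectively equivalent to

$$
Ay^{k+1}=b,\qquad Z^T(Qy^{k+1}+q)=\beta Z^T(w^k+\lambda^k-y^{k+1}), \tag{6a}
$$

$$
\lambda^{k+1}\perp w^{k+1}\in\mathcal Y. \tag{6b}
$$

Let $y_b=A^T(AA^T)^{-1}b$. Substituting $y^{k+1}=y_b+Z\xi$ in (6a) gives $y^{k+1}=M(w^k+\lambda^k)+c$, where

$$
M=Z(Z^TQZ/\beta+I)^{-1}Z^T,\qquad c=y_b-M(Qy_b+q)/\beta. \tag{7}
$$

The matrix $M$ is symmetric, has eigenvalues in $[0,1)$, and has the same null space as $Z^T$.

The Douglas–Rachford variable $v^k:=y^{k+1}-\lambda^k$ satisfies

$$
v^k=Mw^k-(I-M)\lambda^k+c,\qquad w^{k+1}=Pv^k,\qquad \lambda^{k+1}=Pv^k-v^k. \tag{8}
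$$

Therefore $v^{k+1}=Tv^k$, where

$$
Tv:=MPv+(I-M)(v-Pv)+c. \tag{9}
$$

It is well known that $T$ is nonexpansive. Our proof rests on the case of equality.

**Lemma 2.** Under Assumptions 1–3:

(i) $\|Ma+(I-M)h\|\le\|(a,h)\|$ for all $a,h\in\mathbb R^n$. Equality forces $a=0$ and $Mh=0$.

(ii) $\|Tv-Tv'\|\le\|v-v'\|$ for all $v,v'\in\mathbb R^n$. Equality forces

$$
Pv=Pv',\qquad M(v-v')=0,\qquad Tv-Tv'=v-v'.
$$

*Proof.* Use coordinates in an orthonormal eigenbasis of $M$, with eigenvalues $\mu_j\in[0,1)$. By convexity of the square,

$$
\big(\mu_ja_j+(1-\mu_j)h_j\big)^2\le\mu_ja_j^2+(1-\mu_j)h_j^2\le a_j^2+h_j^2 .
$$

The second inequality is strict unless $a_j=0$ and $\mu_jh_j=0$. Summing over $j$ proves (i).

With $a,h$ as in (3), we have $Tv-Tv'=Ma+(I-M)h$. So (ii) follows from (i) and (3). ∎

## IV. LIMIT SEQUENCE OF ADMM

**Lemma 3.** Under Assumptions 1–3, $\|Tv-v\|$ attains its minimum over $\mathbb R^n$. If $u$ is any minimizer and $d=Tu-u$, then

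$$
Md=0,\qquad T^ku=u+kd,\qquad P(u+kd)=Pu\qquad(k=0,1,2,\dots).
$$

*Proof.* Finitely many closed boxes cover $\mathbb R^n$, on each of which $P$ is affine. The range of $T-I$ is thus a finite union of polyhedra. It is closed, so it has an element of least norm.

Minimality gives $\|T(Tu)-Tu\|\ge\|Tu-u\|$, so equality holds in Lemma 2(ii) for the points $Tu$ and $u$. Hence $P(Tu)=Pu$, $Md=0$ and $T(Tu)-Tu=d$. In particular $Tu$ is again a minimizer, with the same $d$, and induction completes the proof. ∎

A *limit sequence* is a sequence $(\bar y,\bar w,\hat\lambda^k)$ in which $(\bar y,\bar w,\lambda^Q)$ solves (4) and, for some $\gamma\in\mathbb R$,

$$
\hat\lambda^k=\lambda^Q/\beta+(k-\gamma)\lambda^\circ. \tag{10}
$$

Formula (20) of [1] also divides the second term by $\beta$. This is a misprint: the multiplier update forces the increment $\lambda^\circ$, as [1] itself notes after its Theorem 1.

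**Theorem 1.** Let Assumptions 1–3 hold and let $\beta>0$.

(i) Every limit sequence satisfies (5) for all $k\ge\gamma-1$.

(ii) Limit sequences exist. For any $u,d$ as in Lemma 3, system (4) is solved by

$$
\bar w=Pu,\qquad \bar y=\bar w+d,\qquad \lambda^Q=\beta(\bar w-u),
$$

and then $\lambda^\circ=-d$.

*Proof.* (i) The multiplier update holds by (10). Condition (6a) follows from (4), since $\beta Z^T(\lambda^\circ+\hat\lambda^k)=Z^T\lambda^Q$. For $k\ge\gamma-1$, the vector $\hat\lambda^{k+1}$ is a nonnegative combination of $\lambda^Q$ and $\lambda^\circ$, which gives (6b).

(ii) From $Md=0$ we get $Z^Td=0$. Take one ADMM step from $(w^0,\lambda^0)=(\bar w,\bar w-u)$. By (8) and (9), $v^0=Tu=u+d$, so $y^1=v^0+\lambda^0=\bar y$. Now (6a) reads $A\bar y=b$ and $Z^T(Q\bar y+q)=Z^T\lambda^Q$.

By Lemma 3 and (2),

$$
(\bar w-u-kd)\perp\bar w\in\mathcal Y\qquad(k=0,1,2,\dots).
$$

Taking $k=0$ gives $\lambda^Q\perp\bar w\in\mathcal Y$. Dividing by $k$ and letting $k\to\infty$ gives $\lambda^\circ\perp\bar w\in\mathcal Y$. ∎

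## V. CONVERGENCE OF THE ALGORITHM

Fix $u,d$ as in Lemma 3, and remove the drift by setting $Gx:=Tx-d$. Then $Gu=u$. By Lemma 2(ii), every fixed point $x^*$ of $G$ satisfies

$$
\|Gx-x^*\|\le\|x-x^*\|,\quad\text{with equality only if }Gx=x. \tag{11}
$$

**Lemma 4.** Under Assumptions 1–3, every sequence with $x^{k+1}=Gx^k$ converges to a fixed point $\bar x$ of $G$. Moreover, there is $\kappa<1$ with $\|x^{k+1}-\bar x\|\le\kappa\|x^k-\bar x\|$ for all large $k$.

*Proof.* The distances $\|x^k-u\|$ are nonincreasing, so the sequence has a cluster point $\bar x$, and all its cluster points are equally far from $u$. By continuity, $G\bar x$ is also a cluster point. So (11) gives $G\bar x=\bar x$. Then $\|x^k-\bar x\|$ is nonincreasing as well, and $x^k\to\bar x$.

For the rate, we may assume that $x^k\ne\bar x$ for all $k$. Choose $\rho>0$ smaller than every nonzero distance from a coordinate $\bar x_i$ to one of its bounds. If $\|p\|=\rho$, then $P$, and hence $G$, is affine on the segment from $\bar x$ to $\bar x+p$:

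$$
G(\bar x+tp)-\bar x=t\,\big(G(\bar x+p)-\bar x\big),\qquad 0\le t\le1. \tag{12}
$$

Write $x^k=\bar x+t_kp^k$ with $\|p^k\|=\rho$ and $t_k>0$. For large $k$ we have $t_k\le1$, and (12) gives

$$
t_{k+1}/t_k=\|G(\bar x+p^k)-\bar x\|/\rho .
$$

These ratios are at most $1$. Suppose they tend to $1$ along a subsequence, on which we may also assume $p^k\to p$. Then $\|G(\bar x+p)-\bar x\|=\|p\|$, so $\bar x+p$ is fixed by (11). By (12), so is $\bar x+t_kp$.

From time $k$ onward, the distance from the orbit to this last fixed point cannot grow. Since the orbit tends to $\bar x$,

$$
t_k\rho=\|\bar x-(\bar x+t_kp)\|\le\|x^k-(\bar x+t_kp)\|=t_k\|p^k-p\| .
$$

This contradicts $p^k\to p$. Hence $\limsup t_{k+1}/t_k<1$. ∎

**Theorem 2.** Let Assumptions 1–3 hold. For every $\beta>0$ and every $(w^0,\lambda^0)$ there is a limit sequence $(\bar y,\bar w,\hat\lambda^k)$ with the following property. Put $\hat v^k=\bar y-\hat\lambda^k$, and let $k'\geq 0$ be any index such that the limit sequence satisfies (5) for all $k\ge k'$. Then there is $\kappa\in(0,1)$ such that, for all $k\ge k'$,

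$$
\|v^{k+1}-\hat v^{k+1}\|\le\kappa\,\|v^k-\hat v^k\|, \tag{13}
$$

$$
\|(w^{k+2}-\bar w,\ \lambda^{k+2}-\hat\lambda^{k+2})\|\le\kappa\,\|(w^k-\bar w,\ \lambda^k-\hat\lambda^k)\|. \tag{14}
$$

The increments $\hat v^{k+1}-\hat v^k=-\lambda^\circ$ are constant, and they are nonzero exactly when (1) is infeasible.

*Proof.* We first show that, up to the drift, the iterates eventually follow $G$. Let $r=\|v^0-u\|$. By Lemmas 2 and 3, $\|v^k-(u+kd)\|\le r$ for all $k$.

Since $P(u+kd)$ does not depend on $k$, the bound $y_i^{\max}$ is finite if $d_i>0$, and $y_i^{\min}$ is finite if $d_i<0$. Choose an integer $k_0\ge0$ so large that, whenever $d_i\ne0$, the number $u_i+k_0d_i$ lies at least $r$ beyond that bound. Put

$$
x^k=v^k-(k-k_0)d,
$$

so that $\|x^k-(u+k_0d)\|\le r$.

Let $k\ge k_0$. If $d_i\ne0$, then $x_i^k$ and $v_i^k$ are clipped to the same bound. If $d_i=0$, they are equal. Thus $Px^k=Pv^k$. Since $Md=0$, (9) gives $Tv^k=Tx^k+(k-k_0)d$, that is,

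$$
x^{k+1}=Gx^k\qquad(k\ge k_0).
$$

By Lemma 4, $x^k\to\bar x$ with $T\bar x-\bar x=d$. So $\bar x$ is a minimizer in Lemma 3. Apply Theorem 1(ii) to $\bar x$ and take $\gamma=k_0+1$. This gives a limit sequence with $\hat v^k=\bar x+(k-k_0)d$. Therefore

$$
e^k:=v^k-\hat v^k=x^k-\bar x\to0,
$$

and Lemma 4 gives (13) for all large $k$.

Now take any $k\ge k'$. Then $\hat v^{k+1}=T\hat v^k$, so $\|e^{k+1}\|\le\|e^k\|$. If equality holds, Lemma 2(ii) gives $e^{k+1}=e^k$, which means $Tv^k-v^k=d$. By Lemma 3 the error is then constant from $k$ onward, so it is zero. Hence we can enlarge $\kappa<1$ to cover the finitely many remaining indices in (13).

Finally, let $E_k=\|(w^k-\bar w,\lambda^k-\hat\lambda^k)\|$. For $k\ge k'$ both sequences obey (8). Lemma 2(i) gives $\|e^k\|\le E_k$, and (3) gives $E_{k+1}\le\|e^k\|$. So

$$
E_{k+2}\le\|e^{k+1}\|\le\kappa\|e^k\|\le\kappa E_k,
$$

which is (14). The last assertion follows from (10) and Lemma 1(i). ∎

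The converse direction in Theorem 1 of [1] now needs no separate argument.

**Corollary 1.** In the setting of Theorem 2,

$$
y^k\to\bar y,\qquad w^k\to\bar w,\qquad \lambda^k-\hat\lambda^k\to0,\qquad Z^T\lambda^k\to Z^T\lambda^Q/\beta .
$$

The limit $(\bar y,\bar w)$ is a closest pair, and it depends on neither $\beta$ nor the starting point. The QP is infeasible if and only if $\bar y\ne\bar w$. In that case $\lambda^k$ diverges, with $\lambda^k/k\to\lambda^\circ\in\operatorname{range}(A^T)$.

*Proof.* Combine (14), (10) and Lemma 1 with $y^k=w^k-(\lambda^k-\lambda^{k-1})$. ∎

The proof also explains why infeasibility calls for no special step size. By (7), $G$ is the map (9) for the QP with $b$ replaced by $b+A\lambda^\circ$ and $q$ by $q-Q\lambda^\circ$. That QP has the feasible point $\bar w$. Thus, up to the drift, every run is eventually a run on a feasible QP with the same $Q$, $A$, $\mathcal Y$ and $\beta$.

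In [1], a step size is called optimal if it minimizes

$$
\phi(\beta)=\|Z^TMZ-\tfrac12I\|+\tfrac12 .
$$

For completeness we verify the formula given there.

**Theorem 3.** Under Assumptions 1–3, let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of $Z^TQZ$. The unique minimizer of $\phi$ over $\beta>0$ is $\beta^*=\sqrt{\sigma_{\min}\sigma_{\max}}$.

*Proof.* The eigenvalues of $Z^TMZ$ are $\beta/(\beta+\sigma)$, where $\sigma$ runs over the eigenvalues of $Z^TQZ$. Hence

$$
\phi(\beta)=\max\left\{\frac{\beta}{\beta+\sigma_{\min}},\ \frac{\sigma_{\max}}{\beta+\sigma_{\max}}\right\}.
$$

The first entry strictly increases, the second strictly decreases, and they agree at $\beta^*$. ∎

## VI. TERMINATION AND EXAMPLES

### A. Termination Condition

Write $\Delta x^k=x^k-x^{k-1}$ for any sequence. If (1) is infeasible, Corollary 1 gives $\Delta y^k\to0$, $\Delta w^k\to0$, $\Delta\lambda^k\to\lambda^\circ\ne0$, and

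$$
\frac{(\lambda^k)^T(w^k-y^k)}{\|\lambda^k\|\,\|w^k-y^k\|}\to1,\qquad \frac{\|\Delta v^k-\Delta v^{k-1}\|}{\|v^k\|}\to0 .
$$

These are the quantities monitored by the infeasibility test (34) of [1]. With positive tolerances, that test holds for all large $k$, provided its optimality tolerance is below $\|\lambda^\circ\|$. On a feasible QP it fails for all large $k$, since $\Delta w^k$ and $\Delta\lambda^k$ both tend to zero.

### B. Examples

Since $I-M$ is invertible, (8) shows that every $v^0$ arises from some starting point.

*Example 1 (the contraction need not start at $k=0$).* Take $A=[1\ \ 1]$, $b=0$, $\mathcal Y=[1,3]^2$, $Q=9I$, $q=(-2,2)$, $\beta=1$ and $v^0=(3,1)$. Then $v^1=(0.3,-0.3)$ and $Pv^k=(1,1)$ for $k\ge1$. Induction in (9) gives

$$
\hat v^k=(3-k,\,-1-k),\qquad v^k-\hat v^k=1.7\,(0.9)^{k-1}(-1,1)\quad(k\ge1).
$$

The error rises from $2$ to $1.7\sqrt2$ in the first step, so a starting index is necessary in (13). Also, the iterates never reach the limit sequence. The statement in [1, Theorem 1(ii)] that $\lambda^k$ has the form (10) must therefore be read asymptotically, as in Corollary 1.

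*Example 2 (the meaning of "optimal").* Take $A=[0\ \ 1]$, $b=0$, $\mathcal Y=[-1,1]\times[1,2]$, $Q=I$, $q=0$ and $v^0=(1,0)$. Then $v^k=(\mu^k,-k)$ with $\mu=\beta/(1+\beta)$, so every $\beta<\beta^*=1$ is faster than $\beta^*$. Thus $\beta^*$ minimizes $\phi$, but it need not optimize the actual rate on a given instance.

*Example 3 (general convex sets).* A remark in [1] suggests that the box can be replaced by an arbitrary convex set. Keep $A,b,Q$ from Example 2, put $q=(1,0)$, and let $\mathcal Y$ be the closed unit disc centered at $(0,2)$. Then (4a) forces $\bar y=(0,0)$ and $\bar w=(0,1)$. The two conditions in (4b) require $\lambda_1^Q=1$ and $\lambda_1^Q=0$. No limit sequence exists, so that extension needs further hypotheses.

## VII. CONCLUSION

Under the three assumptions of [1], the behavior of ADMM on (1) follows from the equality case of Lemma 2 and the fact that projection onto a box clips coordinates. A point of least displacement produces the limit sequence, removing the drift produces a feasible iteration, and a compactness argument gives the eventual Q-linear rate. Feasible, infeasible and degenerate instances are covered together. The factor $\kappa$ may depend on the data, the step size and the starting point. Quantitative estimates require further analysis, such as that in [2] or [7].
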